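\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Hy}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\Cb}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\Rh}{\widehat{\mathcal R}}
\newcommand{\real}{\mathbb R}
\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\KLh}{\widehat{\mathrm{KL}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{Sharp Statistical Guarantees for Conditional Posteriors\\ and Variational Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
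\maketitle

\begin{abstract}
The PAC-Bayesian bound of Mbacke, Clerc and Germain for conditional posteriors does not vanish as the sample grows, and its consequences for Variational Autoencoders (VAEs) require a decoder chosen before seeing the data. This work removes both limitations. First, for bounded losses, we prove a bound that vanishes on every separable metric space. For each non-atomic data distribution and each KL budget of at least one nat, it is optimal up to a universal constant. Then, we bound the reconstruction loss and the Wasserstein error of a VAE in terms of its training objective. These bounds are dimension-free and hold simultaneously over encoders, decoders and priors. Finally, we show that the weight they put on the KL-loss is asymptotically the smallest possible, including its constant.
\end{abstract}

\section{Introduction}

A Variational Autoencoder \citep{kingma} is trained by minimizing the sum of a reconstruction loss and a KL-loss. Both are measured on the training set, and one would like to know what they certify about unseen data. PAC-Bayesian theory \citep{mcallester} is a natural tool for this question, since its bounds also combine an empirical loss with a KL divergence. The difficulty is that an encoder defines a different posterior for every input.

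\citet{mbacke} overcame this difficulty with a PAC-Bayesian theorem for \emph{conditional} posteriors that vary continuously with the input. Their bound contains the average distance between a fresh sample and the training samples, which does not decrease with the sample size $n$. In general, the sum of its KL and exponential moment terms does not vanish either. Moreover, it applies to a fixed decoder, so it cannot be evaluated on the data used to train the VAE. Our objective is to find the best bound that their continuity assumption allows, and to obtain guarantees for VAEs whose components are all learned.

\subsection{Related Works}

Two works build directly on \citet{mbacke}. \citet{chen} bound the expected generation error of a VAE with a learned decoder, using a conditional mutual information term. Like the generation bounds of \citet{mbacke}, their result goes through an independent coupling, which prevents it from tending to zero (see Section~\ref{sec:gen}). \citet{futami} point out the non-vanishing terms above. They obtain decoder-independent bounds in expectation for vector-quantized VAEs, which converge under complexity assumptions on the encoder. Earlier, \citet{cherief} applied PAC-Bayes to the network weights. Our results hold with high probability, allow continuous latent spaces, and involve no parametric complexity.

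\citet{lee} obtain uniformity over reconstruction maps from the Wasserstein convergence of the empirical measure, at a rate that depends on the dimension. In entropic optimal transport, \citet{rigollet} prove dimension-free rates for a fixed pair of measures, while \citet{yang} optimize over one of the measures, with dimension-dependent constants.

We borrow several techniques. Partitioning the instance space is the basis of robustness bounds \citep{xu}, and \citet{vera} combine it with information measures for stochastic encoders. Our lower bound uses the radii and the greedy selection of \citet{mettu}; \citet{badoiu} showed that the sum of these radii approximates the cost of facility location. Our analysis of VAEs uses the random coding argument of \citet{shannon}, and a variant of the dimension-free bounds for clustering of \citet{fefferman} and \citet{bucarelli}.

\subsection{Our Contributions}

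Our main result concerns losses in $[0,1]$ and conditional posteriors whose empirical KL-loss is at most $I\ge1$. For every non-atomic distribution $\mu$, we show that the worst generalization gap permitted by the assumption of \citet{mbacke} is, up to universal constants,
\[
\min\Big\{1,\ \min_{M\ge1}\Big(Q_M+\sqrt{MI/n}\Big)\Big\},
\]
where $Q_M$ is the error of the best $M$-point quantization of $\mu$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For unbounded losses, we give a bound that contains their theorem as a special case (Proposition~\ref{prop:anchor}).

We then consider VAEs on an instance space of diameter $\Delta$. For reconstruction, we replace the average distance with twice the empirical reconstruction loss (Theorem~\ref{thm:rec}). For regeneration, we show that the $\beta$-VAE objective itself bounds the Wasserstein error, up to a vanishing remainder (Theorem~\ref{thm:gen}). Both results are uniform over decoders and priors. They allow $\beta$ to be as small as $(1+o(1))\Delta/\log n$, and this threshold is sharp (Proposition~\ref{prop:threshold}).

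Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:pb} presents the general bounds. Sections~\ref{sec:rec} and~\ref{sec:gen} treat VAEs. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Notations}

Let $(\X,d)$ be a separable metric space and $\mu$ a Borel probability measure on it. The training set is $S=(x_1,\dots,x_n)\sim\mu^{\otimes n}$, with empirical measure $\mu_n$. We write $\mu(f)=\int f\,d\mu$, $[M]=\{1,\dots,M\}$, $t_+=\max(t,0)$ and $d(x,\Cb)=\min_{a\in\Cb}d(x,a)$. The pushforward of $p$ by $g$ is $g\sharp p$, and $W_s$ is the Wasserstein distance of order $s$. Logarithms are natural, and all functions and kernels are measurable.

\subsection{PAC-Bayesian Theory with a Conditional Posterior}

Consider a hypothesis class $\Hy$, a prior $p$ on $\Hy$ and a loss $\ell:\Hy\times\X\to\real$. A conditional posterior $q$ assigns a distribution $q_x=q(\cdot|x)$ on $\Hy$ to every $x\in\X$. With $L(\nu,x)=\E_{h\sim\nu}\ell(h,x)$, its risk, empirical risk and empirical KL-loss are
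\[
\R(q)=\E_{x\sim\mu}L(q_x,x),\qquad
\Rh(q)=\frac1n\sum_{i=1}^nL(q_{x_i},x_i),\qquad
\KLh(q)=\frac1n\sum_{i=1}^n\kl{q_{x_i}}{p}.
\]
When $\ell$ is unbounded, we assume that it is integrable under the distributions involved. The following is Assumption~1 of \citet{mbacke}, in the equivalent form given in their supplementary material.

\begin{assumption}\label{ass}
The pair $(q,\ell)$ satisfies this assumption with constant $K>0$ if
\[
|L(q_u,x)-L(q_v,x)|\le K\,d(u,v)\qquad\text{for all }u,v,x\in\X.
\]
\end{assumption}

\begin{theorem}[\citealp{mbacke}, Theorem 3.1]\label{thm:old}
Fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $q$ satisfying Assumption~\ref{ass} with constant $K$ obeys
\[
\R(q)-\Rh(q)\le\frac Kn\sum_{i=1}^n\E_{x\sim\mu}d(x,x_i)
+\frac1\lambda\Big[n\KLh(q)+\log\frac1\delta
+n\log\E_{h\sim p}\E_{x\sim\mu}e^{\frac\lambda n(\mu(\ell(h,\cdot))-\ell(h,x))}\Big].
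\]
\end{theorem}

By the triangle inequality, the right-hand side is at least $\frac K2\E_{x,x'\sim\mu}d(x,x')$, whatever $n$, $S$ and $\lambda$ are.

\subsection{Variational Autoencoders}

When discussing VAEs, we assume that $\X$ is a closed subset of a separable Hilbert space (for instance $\real^D$), of diameter at most $\Delta<\infty$. A \emph{VAE} consists of a latent space $\Z$, a prior $p$ on $\Z$, an encoder $q$, which is a conditional posterior on $\Hy=\Z$, and a decoder $g:\Z\to\X$. For $s\in\{1,2\}$, we denote by $\R_s$ and $\Rh_s$ its risks for the loss $\ell_s(z,x)=\norm{x-g(z)}^s$. The $\beta$-VAE objective \citep{higgins} is $\Rh_s+\beta\KLh$. The aggregated posterior and the regenerated distribution are
\[
\hat q=\frac1n\sum_{i=1}^nq_{x_i}\qquad\text{and}\qquad\hat\mu=g\sharp\hat q,
\]
and the generated distribution is $g\sharp p$.

A VAE is \emph{standard} if $p$ is a standard Gaussian and $q_x=\mathcal N(m(x),\mathrm{diag}(\sigma(x)^2))$. In that case, if $(m,\sigma)$ is $K_\phi$-Lipschitz and $g$ is $K_\theta$-Lipschitz, then $(q,\ell_1)$ satisfies Assumption~\ref{ass} with $K=K_\phi K_\theta$ \citep[Proposition 4.1]{mbacke}.

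\section{A Sharp PAC-Bayesian Bound with a Conditional Posterior}\label{sec:pb}

For a loss in $[0,1]$, Assumption~\ref{ass} depends only on the truncated metric $d_K=\min(Kd,1)$. We measure the size of $\mu$ by its quantization errors in this metric,
\[
Q_M=\inf_{\Cb\subseteq\X,\ 1\le|\Cb|\le M}\ \E_{x\sim\mu}d_K(x,\Cb).
\]

\begin{theorem}\label{thm:upper}
Fix a hypothesis class $\Hy$, a prior $p$, a loss $\ell:\Hy\times\X\to[0,1]$, $K>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $M\ge1$ and every $q$ satisfying Assumption~\ref{ass} with constant $K$,
\[
\R(q)-\Rh(q)\le4Q_M+\sqrt{\frac{M\,\KLh(q)}n}+5\sqrt{\frac{M+\log(3/\delta)}n}.
\]
\end{theorem}

Since $\X$ is separable, $Q_M\to0$ by dominated convergence. The bound therefore vanishes for every $\mu$, as long as $\KLh(q)=o(n)$. It can be made uniform in $K$ by applying it to each $K=2^k$, $k\in\mathbb Z$, with confidence parameter $\delta/(4+4k^2)$. Rounding $K$ up to a power of two at most doubles $Q_M$.

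\begin{proof}[Proof idea]
Theorem~\ref{thm:old} performs one change of measure per training sample, so no averaging takes place. We instead split $\X$ into $M$ cells and average the posteriors of the samples in each cell. Assumption~\ref{ass} bounds the cost of this replacement, and only $M$ changes of measure remain. See Appendix~\ref{app:upper}.
\end{proof}

One might expect a multiscale argument, or one adapted to the local geometry of $\mu$, to do better. The next theorem rules this out for each non-atomic distribution. Define
\[
\Gamma(I)=\min_{M\ge1}\Big(Q_M+\sqrt{MI/n}\Big).
\]
For $I\ge1$, Theorem~\ref{thm:upper} with $\delta=1/4$ bounds the gap by $11\,\Gamma(I)$ whenever $\KLh(q)\le I$.

\begin{theorem}\label{thm:lower}
Let $\mu$ be any non-atomic distribution on $\X$, and let $n\ge1$, $K>0$ and $I\ge1$. There exist a finite class $\Hy$ with uniform prior and a loss $\ell:\Hy\times\X\to\{0,1\}$ with the following property. With probability at least $1/2$, some $q$ satisfying Assumption~\ref{ass} with constant $K$ has
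\[
\KLh(q)\le I\qquad\text{and}\qquad\R(q)-\Rh(q)\ge\frac{\min\{1,\Gamma(I)\}}{2500}.
\]
\end{theorem}

\begin{proof}[Proof idea]
Under the prior, the losses on different small regions are independent fair coins. The posterior $q_u$ biases the coin of each training sample $x_i$ by a multiple of $(\alpha(x_i)-d_K(u,x_i))_+$. The function $\alpha$ is chosen so that all these cones have the same $\mu$-integral, which fixes the KL cost. The gap is then of order $\mu(\alpha)$, and a greedy choice of codebook shows that $\Gamma(I)\le4\mu(\alpha)$. See Appendix~\ref{app:lower}.
\end{proof}

No doubling or density condition is needed. As an illustration, if $\mu$ is uniform on $[0,1]^D$, then $Q_M$ is of order $M^{-1/D}$. For $1\le I\le n$, the worst-case gap is then of order $(I/n)^{1/(D+2)}$, with constants depending on $D$ and $K$.

Posteriors can also be shared between samples when the loss is unbounded. Fix maps $j_1,\dots,j_n:\X\to[M]$. For $\mathbf h\in\Hy^M$, let $\ell^{(i)}(\mathbf h,x)=\ell(h_{j_i(x)},x)$ and
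\[
\Psi(\lambda)=\log\E_{\mathbf h\sim p^{\otimes M}}\prod_{i=1}^n\E_{x\sim\mu}
e^{\frac\lambda n(\mu(\ell^{(i)}(\mathbf h,\cdot))-\ell^{(i)}(\mathbf h,x))}.
\]

\begin{proposition}\label{prop:anchor}
Let $\ell$ be real-valued, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $a_1,\dots,a_M\in\X$, all $K$, and every $q$ satisfying Assumption~\ref{ass} with constant $K$,
\begin{align*}
\R(q)-\Rh(q)\le{}&\frac Kn\sum_{i=1}^n\Big[\E_{x\sim\mu}d(x,a_{j_i(x)})+d(x_i,a_{j_i(x_i)})\Big]\\
&+\frac1\lambda\Big[\sum_{j=1}^M\kl{q_{a_j}}p+\log\frac1\delta+\Psi(\lambda)\Big].
\end{align*}
\end{proposition}

The choice $M=n$, $j_i\equiv i$ and $a_i=x_i$ gives exactly Theorem~\ref{thm:old}. If instead each $j_i$ selects the nearest point of a fixed codebook $\Cb=\{a_1,\dots,a_M\}$, then the distance term has mean $2K\E_{x\sim\mu}d(x,\Cb)$, and the number of KL terms no longer grows with $n$.

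\section{Generalization Bounds for the Reconstruction Loss}\label{sec:rec}

The results above concern a fixed loss and prior, hence a fixed decoder. We now use the geometry of the reconstruction loss to let the whole VAE depend on $S$. Throughout, we write
\[
\eps_M=C_\star\sqrt{\frac{M\log^3(2n)+\log(1/\delta)}n},
\]
where $C_\star$ is the universal constant of Lemma~\ref{lem:uniform}.

\begin{theorem}\label{thm:rec}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for every $M\ge2$, every $K$, and every VAE such that $(q,\ell_1)$ satisfies Assumption~\ref{ass} with constant $K$,
\begin{equation}\label{eq:rec1}
\R_1\le(1+2K)\,\Rh_1+\frac{\Delta}{\log M}\,\KLh+(1+K)\Delta\,\eps_M.
\end{equation}
On the same event, for every nonempty $\Cb\subseteq\X$ with at most $M$ points,
\begin{equation}\label{eq:rec2}
\R_1\le\Rh_1+\frac{2K}n\sum_{i=1}^nd(x_i,\Cb)+(1+K)\Delta\,\eps_M.
\end{equation}
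\end{theorem}

Neither right-hand side involves $\mu$ or a dimension. For comparison, with $\beta=n/\lambda$, Theorem~4.3 of \citet{mbacke} states that for a fixed decoder and prior,
\[
\R_1\le\Rh_1+\beta\KLh+K\Delta+\frac{\Delta^2}{8\beta}+\frac\beta n\log\frac1\delta.
\]
Taking $M=\lceil e^{\Delta/\beta}\rceil$ in \eqref{eq:rec1} keeps the term $\beta\KLh$. It replaces $K\Delta$ with $2K\Rh_1$, and it replaces $\Delta^2/(8\beta)$ with a term of order $n^{-1/2}\log^{3/2}n$ for fixed $\beta$ and $K$. Inequality~\eqref{eq:rec2} shows that for each fixed $\mu$ and $K$, the gap is at most $o(1)$, uniformly over VAEs.

\begin{proof}[Proof idea]
Draw $M$ latent codes from the learned prior and decode them. By Assumption~\ref{ass}, each decoded point provides an upper bound on the reconstruction loss at every $x$. The minimum of these $M$ functions belongs to a fixed class that does not depend on the VAE and generalizes at rate $\eps_M$. On the training set, the best of $M$ draws from the prior is as good as one draw from the encoder, up to $\Delta\KLh/\log M$. See Appendix~\ref{app:rec}.
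\end{proof}

A term proportional to $K\Rh_1$ is unavoidable in a dimension-free bound such as \eqref{eq:rec1}, even when the KL-loss is zero.

\begin{proposition}\label{prop:K}
For all $n\ge1$ and $K,\eta>0$, there is a distribution on a Euclidean ball of radius $\max(1,K)$ such that, almost surely, some standard VAE with $K_\phi K_\theta\le K$ has $\KLh=0$, $\Rh_1\le1+\eta$ and $\R_1\ge1+K-\eta$.
\end{proposition}

\section{Generalization Bounds for Regeneration and Generation}\label{sec:gen}

Our regeneration guarantee needs no continuity assumption, and it also covers the squared loss.

\begin{theorem}\label{thm:gen}
Let $s\in\{1,2\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every VAE and every $M\ge2$,
\begin{equation}\label{eq:regen}
W_s(\mu,\hat\mu)^s\le U:=\Rh_s+\frac{\Delta^s}{\log M}\,\KLh+\Delta^s\eps_M.
\end{equation}
If in addition $\Z$ is a Polish metric space and $g$ is $K_\theta$-Lipschitz, then
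\begin{equation}\label{eq:gen}
W_s(\mu,g\sharp p)\le U^{1/s}+K_\theta W_s(\hat q,p).
\end{equation}
\end{theorem}

For fixed $\beta$, the choice $M=\lceil e^{\Delta^s/\beta}\rceil$ gives
\[
W_s(\mu,\hat\mu)^s\le\Rh_s+\beta\KLh+O\big(n^{-1/2}\log^{3/2}n\big).
\]
For $s=2$ and $\beta=2\sigma^2$, the leading terms are, up to scaling and an additive constant, the usual objective of a VAE whose Gaussian likelihood has variance $\sigma^2$. For $s=1$, convexity shows that the last term of \eqref{eq:gen} is at most $\frac{K_\theta}n\sum_iW_2(q_{x_i},p)$, which is the corresponding term in Theorem~5.2 of \citet{mbacke}.

The $W_1$ bounds of \citet{mbacke} and \citet{chen} control $\E\norm{x-y}$, where $x\sim\mu$ is independent of the model's output $y$. This quantity is at least $\frac12\E_{x,x'\sim\mu}\norm{x-x'}$, even for a perfect model. In contrast, \eqref{eq:gen} can tend to zero for every $\mu$. Indeed, let the encoder select the nearest of the first $N$ points of a dense sequence, let the decoder return that point, and take $p=\hat q$. Then $\KLh\le\log N$. With $M=\lceil\sqrt n\,\rceil$, the bound vanishes in probability when $N\to\infty$ and $\log N=o(\log n)$.

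We finish with the smallest admissible weight on the KL-loss. For large $n$, the choice $M=\lfloor n/\log^7n\rfloor$ gives the weight $(1+o(1))\Delta^s/\log n$ in \eqref{eq:rec1} and \eqref{eq:regen}, with $\eps_M=O(\log^{-2}n)$.

\begin{proposition}\label{prop:threshold}
For every $n\ge3$, there is a distribution on a Euclidean set of diameter $1$ with the following property. For every $S$, some standard VAE with $\Z=\real$ and a piecewise constant decoder satisfies Assumption~\ref{ass} with $K=1$ and, for $s\in\{1,2\}$,
\[
\Rh_s\le\frac4{\log^2n},\qquad
\KLh\le\log n+\log\log n+1,\qquad
\min\{\R_1,W_s(\mu,\hat\mu)^s\}\ge1-\frac1n.
\]
\end{proposition}

Hence, for $\gamma<1$, neither \eqref{eq:rec1} nor \eqref{eq:regen} can hold with the weight $\gamma\Delta^s/\log n$ and a vanishing dimension-free remainder. This remains true if the empirical reconstruction loss is multiplied by an arbitrary constant.

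\section{Discussion and Conclusion}

\paragraph{The meaning of optimality.}
Theorem~\ref{thm:lower} holds for each non-atomic distribution, but it chooses the hypothesis class and the loss. A particular loss may allow a faster rate. For instance, with $\ell_1$, the map $x\mapsto L(q_x,x)$ is $(1+K)$-Lipschitz, so the gap is at most $(1+K)W_1(\mu,\mu_n)$, which can be preferable in low dimension. We have not determined the optimal dependence on $I$ as $I\to0$. The best coefficient of $\Rh_1$ in \eqref{eq:rec1} lies between $1+K$ and $1+2K$.

\paragraph{The scope of the VAE bounds.}
Sections~\ref{sec:rec} and~\ref{sec:gen} assume a bounded instance space, so they do not replace the results of \citet{mbacke} for unbounded Lipschitz images of a Gaussian. We have not optimized $C_\star$, and we make no claim about numerical values at small sample sizes. Inequalities \eqref{eq:rec1} and \eqref{eq:regen} are informative only when the KL-loss is below $\log n$. Proposition~\ref{prop:threshold} explains why: about $\log n$ nats suffice to memorize the training set.

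\paragraph{Conclusion.}
The worst-case generalization gap of a continuous conditional posterior is governed by the quantization errors of the data distribution. For a VAE, the reconstruction and KL losses themselves certify that the data can be quantized well. This is why they yield dimension-free guarantees on the very samples used for training.

\appendix
\numberwithin{equation}{section}

\section{Preliminaries}

We use the following known results. The first two can be found in \citet{blm}.

\paragraph{Change of measure.}
For distributions $\nu,p$ and a $\nu$-integrable $f$, we have $\nu(f)\le\kl\nu p+\log p(e^f)$.

\paragraph{Hoeffding's and McDiarmid's inequalities.}
Let $\xi$ be a centered function of $m$ independent variables that changes by at most $1/m$ when one variable changes. Then $\E e^{\theta\xi}\le e^{\theta^2/(8m)}$ for all $\theta\in\real$, and $\xi\le\sqrt{t/(2m)}$ with probability at least $1-e^{-t}$. With an independent $G\sim\mathcal N(0,1)$, the first inequality gives
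\begin{equation}\label{eq:square}
\E e^{m\xi^2}=\E e^{\sqrt{2m}\,G\xi}\le\E e^{G^2/4}=\sqrt2.
\end{equation}

\paragraph{Dudley's bound.}
Let $\F$ be a class of $[0,1]$-valued functions containing $0$. Suppose that its restriction to any $n$ points can be covered by $N(t)$ sup-norm balls of radius $t$. Symmetrization and chaining \citep[see, e.g.,][]{srebro} give a universal $C_0$ such that, for every $a\in(0,1]$,
\[
\E\sup_{f\in\F}\big(\mu(f)-\mu_n(f)\big)\le C_0\Big(a+\frac1{\sqrt n}\int_a^1\sqrt{\log N(t)}\,dt\Big).
\]

\paragraph{Schoenberg's embedding.}
If $\X$ is a subset of a separable Hilbert space and $0<s\le2$, there is a map $\psi$ from $\X$ into a Hilbert space such that $\norm{\psi(x)-\psi(y)}^2=\norm{x-y}^s$ \citep{schoenberg}.

\paragraph{Kantorovich duality.}
On a bounded Polish space, $W_s(\mu,\nu)^s$ is the supremum of $\mu(F)-\nu(b)$ over bounded continuous $F,b$ such that $F(x)\le b(y)+d(x,y)^s$ for all $x,y$ \citep[Theorem 5.10]{villani}.

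\section{Proofs of the results in Section~\ref{sec:pb}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $M$. Independently of $S$, choose a codebook $\Cb$ of at most $M$ points such that $\rho=d_K(\cdot,\Cb)$ satisfies $\mu(\rho)\le Q_M+1/(20\sqrt n)$. Let $A_j$ be its Voronoi cells, with ties broken by index, and let $j(x)$ be the index of the cell containing $x$. Cells of measure zero almost surely contain no sample, and we ignore them. Put
\[
w_j=\mu(A_j),\qquad\mu^j=\mu(\cdot|A_j),\qquad r_j=\mu^j(\rho),\qquad S_j=\{i:x_i\in A_j\},\qquad n_j=|S_j|.
\]
If $n_j\ge1$, define
\[
\xi_j(h)=\mu^j(\ell(h,\cdot))-\frac1{n_j}\sum_{i\in S_j}\ell(h,x_i),\qquad
Y_j=\E_{h\sim p}e^{n_j\xi_j(h)^2}\ge1.
\]
If $n_j=0$, set $Y_j=1$.

\paragraph{Three events.}
Let $t=M\log2+\log(3/\delta)$. Each of the following inequalities fails with probability at most $e^{-t}=2^{-M}\delta/3$:
\begin{align}
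\sum_j\Big(w_j-\frac{n_j}n\Big)_+&\le\sqrt{\frac{M\log2+t}{2n}},\label{eq:e1}\\
\frac1n\sum_{i=1}^n\big(r_{j(x_i)}+3\rho(x_i)\big)&\le4\mu(\rho)+4\sqrt{\frac t{2n}},\label{eq:e2}\\
\sum_j\log Y_j&\le\frac M2\log2+t.\label{eq:e3}
\end{align}
For \eqref{eq:e1}, apply Hoeffding's inequality to each of the at most $2^M$ unions of cells. For \eqref{eq:e2}, the summands are iid, lie in $[0,4]$ and have mean $4\mu(\rho)$. For \eqref{eq:e3}, condition on $j(x_1),\dots,j(x_n)$. The samples are then independent, with law $\mu^j$ in cell $j$. So the $Y_j$ are independent, and each has mean at most $\sqrt2$ by \eqref{eq:square} and Fubini's theorem. Markov's inequality applied to $\prod_jY_j$ gives \eqref{eq:e3}.

By the union bound, with probability at least $1-\delta$, the three inequalities hold for all $M$. None of them involves $q$.

\paragraph{Averaging the posteriors.}
Let $q$ satisfy Assumption~\ref{ass} and put $F(x)=L(q_x,x)\in[0,1]$. Then
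\begin{equation}\label{eq:split}
\R(q)-\Rh(q)\le\sum_j\Big(w_j-\frac{n_j}n\Big)_+
+\sum_{j:n_j\ge1}\frac{n_j}n\Big[\mu^j(F)-\frac1{n_j}\sum_{i\in S_j}F(x_i)\Big].
\end{equation}
For $n_j\ge1$, let $\bar q_j=n_j^{-1}\sum_{i\in S_j}q_{x_i}$ and $\bar r_j=n_j^{-1}\sum_{i\in S_j}\rho(x_i)$. For $x\in A_j$, Assumption~\ref{ass} and the triangle inequality through the center of $A_j$ give
\[
|F(x)-L(\bar q_j,x)|\le\frac1{n_j}\sum_{i\in S_j}d_K(x,x_i)\le\rho(x)+\bar r_j.
\]
Thus, the bracket in \eqref{eq:split} is at most $\bar q_j(\xi_j)+r_j+3\bar r_j$. After weighting by $n_j/n$, the terms $r_j+3\bar r_j$ add up to the left-hand side of \eqref{eq:e2}.

Jensen's inequality and the change of measure give $n_j\,\bar q_j(\xi_j)^2\le\kl{\bar q_j}p+\log Y_j$. By convexity of the KL divergence, $\sum_jn_j\kl{\bar q_j}p\le n\KLh(q)$. Summing over the nonempty cells and applying the Cauchy--Schwarz inequality to each sum, we get
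\begin{align*}
\sum_j\frac{n_j}n\,\bar q_j(\xi_j)
&\le\frac1n\sum_j\sqrt{n_j\kl{\bar q_j}p}+\frac1n\sum_j\sqrt{n_j\log Y_j}\\
&\le\sqrt{\frac{M\KLh(q)}n}+\sqrt{\frac{\sum_j\log Y_j}n}.
\end{align*}
Finally, let $T=\sqrt{(M+\log(3/\delta))/n}$. The right-hand side of \eqref{eq:e1} is at most $0.84T$, and that of \eqref{eq:e2} is at most $4Q_M+0.2T+2.83T$. By \eqref{eq:e3}, the last square root above is at most $1.02T$. These coefficients of $T$ add up to less than $5$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Since $\Gamma(n)\ge1$, the case $I>n$ follows from the case $I=n$. We assume $1\le I\le n$.

\paragraph{The radii.}
For $\tau>0$ and $x\in\X$, define $\alpha(x)=\alpha_\tau(x)$ by
\begin{equation}\label{eq:radius}
\int\big(\alpha(x)-d_K(u,x)\big)_+\,d\mu(u)=\tau.
\end{equation}
The map $a\mapsto\int(a-d_K(u,x))_+\,d\mu(u)$ on $[0,\infty)$ is continuous, is strictly increasing wherever it is positive, and lies between $a-1$ and $a$. Hence $\alpha_\tau(x)$ is well defined, is continuous in $\tau$, and belongs to $[\tau,1+\tau]$. The triangle inequality gives
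\[
\big(\alpha(x)+d_K(x,x')-d_K(u,x')\big)_+\ge\big(\alpha(x)-d_K(u,x)\big)_+.
\]
Integrating in $u$ shows that $\alpha(x')\le\alpha(x)+d_K(x,x')$, so $\alpha$ is $1$-Lipschitz for $d_K$.

By dominated convergence, $\tau\mapsto n\tau\mu(\alpha_\tau)$ is continuous. It tends to $0$ as $\tau\to0$ and is at least $n$ at $\tau=1$. We can therefore fix $\tau\in(0,1]$ such that, with $A=\mu(\alpha)$,
\begin{equation}\label{eq:tau}
n\tau A=I\qquad\text{and}\qquad\tau\le\alpha\le2.
\end{equation}

\paragraph{The radii control $\Gamma$.}
Set $U_1=\X$. While $U_k$ is nonempty, choose $a_k\in U_k$ with $\alpha(a_k)\le2\inf_{U_k}\alpha$, and set
\[
U_{k+1}=\{x\in U_k:d_K(x,a_k)>3\alpha(x)\}.
\]
For $l>k$, we have $d_K(a_l,a_k)>3\alpha(a_l)\ge\alpha(a_l)+\alpha(a_k)$. So the balls $B_k=\{u:d_K(u,a_k)<\alpha(a_k)\}$ are disjoint. By the Lipschitz property and \eqref{eq:radius},
\[
\int_{B_k}\alpha\,d\mu\ge\int_{B_k}\big(\alpha(a_k)-d_K(u,a_k)\big)\,d\mu(u)=\tau.
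\]
The procedure therefore stops after $M\le A/\tau=nA^2/I$ steps. Every $x$ is then within $3\alpha(x)$ of some $a_k$, so $Q_M\le3A$. Since $\sqrt{MI/n}\le A$, we obtain
\begin{equation}\label{eq:gammaA}
\Gamma(I)\le4A.
\end{equation}

\paragraph{The learning problem.}
Since $\mu$ is non-atomic, for any $N$ we can partition $\X$ into measurable sets $E_1,\dots,E_N$ of measure $1/N$. Let $\Hy=\{0,1\}^N$ with the uniform prior, and let $\ell(h,x)=h_e$ for $x\in E_e$. Given $S$, define for $u\in\X$ and $e\in[N]$
\[
f_u(e)=\frac19\max_{i:\,x_i\in E_e}\big(\alpha(x_i)-d_K(u,x_i)\big)_+\in[0,2/9],
\]
where an empty maximum is $0$. Under $q_u$, let the coordinates $h_e$ be independent Bernoulli variables with means $\frac12-f_u(e)$. Then $L(q_u,x)=\frac12-f_u(e)$ for $x\in E_e$. Since $|f_u(e)-f_v(e)|\le d_K(u,v)$, Assumption~\ref{ass} holds with constant $K$.

We have $L(q_{x_i},x_i)\le\frac12-\alpha(x_i)/9$. Also, $L(q_x,x)=\frac12$ outside the at most $n$ sets $E_e$ that contain a sample. Consequently,
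\begin{equation}\label{eq:gaplow}
\R(q)-\Rh(q)\ge\frac{\mu_n(\alpha)}9-\frac nN.
\end{equation}

\paragraph{The KL-loss.}
The KL divergence of a Bernoulli law with mean $\frac12-f$ from a fair coin is at most their $\chi^2$ divergence, which is $4f^2$. Hence
\[
\KLh(q)\le\frac4{81n}\sum_{k=1}^n\sum_{i=1}^n\big(\alpha(x_i)-d_K(x_k,x_i)\big)_+^2.
\]
Each diagonal term is at most $4$. For $k\ne i$, the summand is at most $\alpha(x_i)(\alpha(x_i)-d_K(x_k,x_i))_+$, whose mean is $\tau A$ by \eqref{eq:radius}. Using \eqref{eq:tau} and $I\ge1$,
\[
\E\KLh(q)\le\frac4{81}(4+I)\le\frac I4.
\]
By Markov's inequality, $\KLh(q)\le I$ with probability at least $3/4$.

\paragraph{The gap.}
We claim that $\mu_n(\alpha)\ge A/64$ with probability at least $3/4$. The variance of $\mu_n(\alpha)$ is at most $2A/n$. If $nA\ge32$, Chebyshev's inequality gives $\mathbb P[\mu_n(\alpha)<A/2]\le8/(nA)\le1/4$. If $nA<32$, then $\alpha\ge\tau=I/(nA)>1/32\ge A/64$ everywhere. This proves the claim.

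By \eqref{eq:gammaA} and \eqref{eq:gaplow}, with probability at least $1/2$ we have both $\KLh(q)\le I$ and
\[
\R(q)-\Rh(q)\ge\frac{\Gamma(I)}{2304}-\frac nN.
\]
Since $\Gamma(I)>0$ does not depend on $S$, we can choose $N$ in advance so that the right-hand side is at least $\Gamma(I)/2500$. \qed

\subsection{Proof of Proposition~\ref{prop:anchor}}

Let $D(\mathbf h)=\frac1n\sum_i[\mu(\ell^{(i)}(\mathbf h,\cdot))-\ell^{(i)}(\mathbf h,x_i)]$. By independence, $\E_S\,p^{\otimes M}(e^{\lambda D})=e^{\Psi(\lambda)}$. Markov's inequality gives $p^{\otimes M}(e^{\lambda D})\le e^{\Psi(\lambda)}/\delta$ with probability at least $1-\delta$. On this event, changing the measure to $\nu=\bigotimes_jq_{a_j}$ yields
\[
\lambda\,\nu(D)\le\sum_{j=1}^M\kl{q_{a_j}}p+\log\frac1\delta+\Psi(\lambda).
\]
Now $\nu(\ell^{(i)}(\cdot,x))=L(q_{a_{j_i(x)}},x)$, which differs from $L(q_x,x)$ by at most $Kd(x,a_{j_i(x)})$. Substituting this in both parts of $\nu(D)$ proves the result. \qed

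\section{Proofs of the results in Section~\ref{sec:rec}}\label{app:rec}

Fix $s\in\{1,2\}$ and put $B=\Delta^s$. For a distribution $P$ on $\X$, write $c(x,P)=\E_{y\sim P}\norm{x-y}^s$. We begin with three lemmas. The first is a one-shot form of the random coding argument.

\begin{lemma}\label{lem:best}
Let $f:\Z\to[0,B]$, $M\ge2$, and let $z_1,\dots,z_M$ be iid with law $p$. For every distribution $\nu$ on $\Z$,
\[
\E\min_{j\in[M]}f(z_j)\le\nu(f)+\frac{B\,\kl\nu p}{\log M}.
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$, put $u=\log(1+t(M-1))/\log M\in[0,1]$. We first show that
\begin{equation}\label{eq:tu}
(1-t)^M\le1-u.
\end{equation}
This is clear for $u=1$. Otherwise, $1-t=(M-M^u)/(M-1)$. As a function of $u$, the difference $\log(1-u)-M\log(1-t)$ vanishes at $0$ and has derivative
\[
-\frac1{1-u}+\frac{M\log M}{M^{1-u}-1}.
\]
By convexity, $M^{1-u}-1\le(1-u)(M-1)\le(1-u)M\log M$. The derivative is thus nonnegative, which proves \eqref{eq:tu}.

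Now fix $r\in[0,B]$ and take $t=p(f\le r)$. The change of measure applied to $(\log M)\mathbf 1\{f\le r\}$ gives $\nu(f\le r)\le u+\kl\nu p/\log M$. Combined with \eqref{eq:tu}, this yields
\[
\mathbb P\Big[\min_jf(z_j)>r\Big]=(1-t)^M\le\nu(f>r)+\frac{\kl\nu p}{\log M}.
\]
It remains to integrate over $r\in[0,B]$.
\end{proof}

Let $\F_M$ be the class of functions
\[
x\mapsto\min\Big\{b_0,\ \min_{j\in[M]}\big(b_j+c(x,P_j)\big)\Big\},
\]
where $b_0,\dots,b_M\in[0,B]$ and $P_1,\dots,P_M$ are distributions on $\X$. The next lemma extends the clustering bounds of \citet{fefferman} and \citet{bucarelli} to randomized centers with offsets. The covering step is the perceptron argument of \citet{zhang}.

\begin{lemma}\label{lem:uniform}
There is a universal constant $C_\star$ such that, with probability at least $1-\delta$,
\[
\mu(f)\le\mu_n(f)+B\eps_M\qquad\text{for all }M\ge1\text{ and }f\in\F_M.
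\]
\end{lemma}

\begin{proof}
Rescale so that $B=1$. Take Schoenberg's embedding $\psi$, translated so that it vanishes at some point of $\X$. Then $\norm\psi\le1$ on $\X$, and
\[
c(x,P)=\norm{\psi(x)}^2-2\langle\psi(x),m_P\rangle+v_P,
\]
where $m_P=P(\psi)$ has norm at most $1$ and $v_P=P(\norm\psi^2)\in[0,1]$. In particular, $\F_M$ is separable in the sup norm, so suprema over it are measurable.

Fix $x_1,\dots,x_n$, $\eta\in(0,1]$, and a vector $m$ with $\norm m\le1$. Start from $w=0$. While there are $i\in[n]$ and $\sigma\in\{\pm1\}$ such that $\sigma\langle\psi(x_i),m-w\rangle>\eta$, add $\sigma\eta\psi(x_i)$ to $w$. Each step decreases $\norm{m-w}^2$ by more than $2\eta^2-\eta^2$, so there are at most $\eta^{-2}$ steps. The final $w$ satisfies $\max_i|\langle\psi(x_i),m-w\rangle|\le\eta$. It belongs to a set of at most $(2n+1)^{\eta^{-2}}$ vectors that does not depend on $m$.

Given $f\in\F_M$, replace each $m_{P_j}$ with such a vector. Round $b_0$ and each $b_j+v_{P_j}$ down to a multiple of $\eta$. Each of these $M+1$ numbers then takes at most $1+2/\eta\le3^{\eta^{-2}}$ values. The value of $f$ at each $x_i$ changes by at most $3\eta$. Hence, the covering numbers satisfy
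\[
\log N(t)\le27Mt^{-2}\log(2n+1),\qquad t\in(0,1].
\]
Dudley's bound with $a=n^{-1/2}$ gives
\[
\E\sup_{f\in\F_M}\big(\mu(f)-\mu_n(f)\big)\le\frac{C_0}{\sqrt n}\Big(1+\frac{\log n}2\sqrt{27M\log(2n+1)}\Big).
\]
By McDiarmid's inequality, the supremum exceeds its mean by more than $\sqrt{\log(2^M/\delta)/(2n)}$ with probability at most $2^{-M}\delta$. A union bound over $M$ concludes the proof.
\end{proof}

The third lemma is deterministic on the event of Lemma~\ref{lem:uniform}. All the objects in it may therefore depend on $S$.

\begin{lemma}\label{lem:master}
Assume that the event of Lemma~\ref{lem:uniform} holds. Let $\kappa\ge1$, let $b:\Z\to[0,B]$, let $z\mapsto P_z$ be a kernel from $\Z$ to $\X$, and put $V(z,x)=b(z)+\kappa\,c(x,P_z)$. Let $F:\X\to\real$ be bounded, with $F(x)\le\min\{B,V(z,x)\}$ for all $z$ and $x$. Then, for every prior $p$, encoder $q$ and $M\ge2$,
\[
\mu(F)\le\frac1n\sum_{i=1}^n\E_{z\sim q_{x_i}}V(z,x_i)+\frac B{\log M}\,\KLh+\kappa B\eps_M.
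\]
\end{lemma}

\begin{proof}
For any $z_1,\dots,z_M$, the function $f=\min\{B,\min_jV(z_j,\cdot)\}$ dominates $F$, and $f/\kappa\in\F_M$. Therefore,
\[
\mu(F)\le\frac1n\sum_{i=1}^n\min_{j\in[M]}\min\{B,V(z_j,x_i)\}+\kappa B\eps_M.
\]
Integrate this inequality against $p^{\otimes M}$. For each $i$, apply Lemma~\ref{lem:best} to $\min\{B,V(\cdot,x_i)\}$ with $\nu=q_{x_i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}

Take $s=1$ and work on the event of Lemma~\ref{lem:uniform}. Let $F(x)=L(q_x,x)\in[0,\Delta]$. For $a\in\X$, define
\[
F_a(x)=L(q_a,x)+K\norm{x-a}=(1+K)\,c\Big(x,\frac{g\sharp q_a+K\delta_a}{1+K}\Big),
\]
where $\delta_a$ is the point mass at $a$. Assumption~\ref{ass} gives
\begin{equation}\label{eq:sandwich}
F(x)\le F_a(x)\le F(x)+2K\norm{x-a}.
\end{equation}
By the first inequality, Lemma~\ref{lem:master} applies to $V(z,x)=F_{g(z)}(x)$, with $\kappa=1+K$ and $b=0$. By the second,
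\[
\E_{z\sim q_{x_i}}V(z,x_i)\le F(x_i)+2K\E_{z\sim q_{x_i}}\norm{x_i-g(z)}=(1+2K)F(x_i).
\]
This proves \eqref{eq:rec1}.

For \eqref{eq:rec2}, let $f=\min\{\Delta,\min_{a\in\Cb}F_a\}$. By \eqref{eq:sandwich}, $F\le f\le F+2Kd(\cdot,\Cb)$. Since $f/(1+K)\in\F_M$, Lemma~\ref{lem:uniform} gives the result. \qed

\subsection{Proof of Proposition~\ref{prop:K}}

Choose $N$ such that $Kn/N\le\eta/2$. Let $\X$ be the centered ball of radius $\max(1,K)$ in $\real^N$, and let $\mu$ be uniform on the basis vectors $e_1,\dots,e_N$. Let $T$ be the orthogonal projection onto the span of the basis vectors absent from $S$, and let $\Pi$ be the nearest-point projection onto $\X$. For $t>0$, take $\Z=\real^N$,
\[
q_x=\mathcal N(-tTx,\mathrm{Id})\qquad\text{and}\qquad g(z)=\Pi(Kz/t).
\]
Then $K_\phi\le t$ and $K_\theta\le K/t$. Since $q_{x_i}=p$ for all $i$, we have $\KLh=0$.

For $z\sim q_{e_k}$, the mean distance between $g(z)$ and $-KTe_k\in\X$ is at most $K\sqrt N/t$, which is at most $\eta/2$ for large $t$. So $L(q_{e_k},e_k)$ is within $\eta/2$ of $1$ if $e_k$ was sampled, and within $\eta/2$ of $1+K$ otherwise. The sampled vectors have total mass at most $n/N$, and the result follows. \qed

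\section{Proofs of the results in Section~\ref{sec:gen}}

\subsection{Proof of Theorem~\ref{thm:gen}}

Work on the event of Lemma~\ref{lem:uniform}, with $B=\Delta^s$. Let $(F,b)$ be a feasible pair in the Kantorovich dual. Replace $b(y)$ with $\sup_x(F(x)-\norm{x-y}^s)$. This function is continuous, is no larger than the original one, and keeps the pair feasible. Its oscillation is at most $B$. After adding the same constant to $F$ and $b$, we may assume $\inf b=0$. Then $0\le b\le B$ and $F\le B$.

Lemma~\ref{lem:master} applies to $V(z,x)=b(g(z))+\norm{x-g(z)}^s$, with $\kappa=1$. It gives
\[
\mu(F)\le\hat\mu(b)+\Rh_s+\frac B{\log M}\,\KLh+B\eps_M.
\]
Taking the supremum of $\mu(F)-\hat\mu(b)$ proves \eqref{eq:regen}.

Pushing forward a coupling of $\hat q$ and $p$ shows that $W_s(\hat\mu,g\sharp p)\le K_\theta W_s(\hat q,p)$. The triangle inequality then gives \eqref{eq:gen}. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}}

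Let $\mu$ be uniform on $\X=\{e_k/\sqrt2:k\in[n^2]\}\subset\real^{n^2}$. Distinct points of $\X$ are at distance $1$ and the losses lie in $[0,1]$, so every VAE satisfies Assumption~\ref{ass} with $K=1$.

Put $\sigma=1/(n\log n)$. If $x$ occurs in $S$, let $q_x=\mathcal N(i/n,\sigma^2)$, where $i$ is the first index such that $x_i=x$. Otherwise, let $q_x=p=\mathcal N(0,1)$. Let $g(z)=x_{i(z)}$, where $i(z)$ is the element of $[n]$ nearest to $nz$, with ties broken downward.

A training sample is reconstructed exactly unless its code deviates from its mean by at least $1/(2n)$. By Chebyshev's inequality, this has probability at most $4n^2\sigma^2=4/\log^2n$, which bounds $\Rh_s$. Moreover,
\[
\kl{\mathcal N(i/n,\sigma^2)}p=\frac{(i/n)^2+\sigma^2-1}2+\log\frac1\sigma\le\log n+\log\log n+1.
\]
Finally, the decoder only outputs training samples. A set of $\mu$-measure at least $1-1/n$ is at distance $1$ from all of them. Hence, both $\R_1$ and $W_s(\mu,\hat\mu)^s$ are at least $1-1/n$. \qed

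\end{document}
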